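# Sharp Noise Amplification in Least-Absolute-Deviations Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scale-independent algorithms for robust polynomial regression begin with a least-absolute-deviations (LAD) fit and then refine it. We ask how far that first fit can be from the truth in supremum norm. Suppose inlier errors are at most $\sigma$, and a fraction $0<\rho<1/2$ of the labels in each cell of a fine Chebyshev partition is arbitrary. In one variable, the worst-case error at degree $d$ is $\Theta(d^{a}\sigma)$ with Chebyshev weights and $\Theta(d^{1+a}\sigma)$ with length weights, where
$$a=\frac2\pi\arcsin\frac{\rho}{1-\rho}.$$
The previous bounds were $O(d\sigma)$ and $O(d^2\sigma)$. In $n$ variables with product-Chebyshev weights, we lower the known exponent $n$ to $n-1+a$. We also show that every positive outlier rate forces an exponent of at least $n-O_\rho(\sqrt n)$. The same exponents govern ordinary median regression on random samples.

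## 1 Introduction and main result

LAD regression tolerates a minority of arbitrary labels and has small integrated error. Its known uniform guarantees come from a worst-case comparison of norms, in which the outlier rate affects only the constant. We show that the outlier rate determines the power of the degree.

Let $\mathcal P_{d,n}$ be the real polynomials on $[-1,1]^n$ of degree at most $d\ge1$ in each coordinate. Fix locations $X_1,\dots,X_M$, each marked as an inlier or an outlier, and weights $\lambda_i\ge0$. Labels $Y_i$ are *admissible* for $p\in\mathcal P_{d,n}$ and $\sigma>0$ if $|Y_i-p(X_i)|\le\sigma$ at every inlier. An LAD fit is a minimizer $\widehat p\in\mathcal P_{d,n}$ of
$$\mathcal L(q)=\sum_i\lambda_i|q(X_i)-Y_i|.$$
The *amplification* of the sample is
$$\Lambda:=\sup\frac{\|\widehat p-p\|_\infty}{\sigma},$$
where the supremum runs over admissible labels and their LAD fits. It does not depend on $p$ or $\sigma$.

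Let $\mathcal C_m$ be the partition of the cube into products of the intervals $[\cos\frac{j\pi}m,\cos\frac{(j-1)\pi}m]$. Each location is assigned to one cell containing it, and $S_C$ is the set of indices assigned to $C$. We treat two reference measures $P$, indexed by $\ell$:

- For $\ell=0$, $n$ is arbitrary and $P$ is the product-Chebyshev measure $d\nu=\prod_k dx_k/(\pi\sqrt{1-x_k^2})$.
- For $\ell=1$, we take $n=1$ and $dP=dx/2$.

The *cell weights* are $\lambda_i=P(C)/|S_C|$ for $i\in S_C$. They give the initializer of [9] when $\ell=0$, and that of Kane, Karmalkar, and Price [6] when $\ell=1$.

For general weights, let $W_C$ be the total weight in $C$ and $W_C^{\rm in}$ the inlier weight. We use the conditions
$$W_C\le P(C),\qquad W_C^{\rm in}\ge(1-\rho)P(C)\qquad(C\in\mathcal C_m),\tag{1.1}$$
$$W_C\ge P(C),\qquad W_C^{\rm in}\le(1-\rho)P(C)\qquad(C\in\mathcal C_m).\tag{1.2}$$
For cell weights, these say that every cell is occupied and has outlier fraction at most $\rho$, respectively at least $\rho$. Put
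$$\kappa=\frac{\rho}{1-\rho},\qquad a_n=\frac{2n}{\pi}\arcsin\big(\kappa^{1/n}\big),\qquad a=a_1.$$

Table 1: Amplification with outlier fraction $\rho$ in every cell and $m\ge Kd(1+\log d)^2$.

| Weights | Earlier bound | This work |
|---|---|---|
| Chebyshev, $n=1$ | $O(d)$ [9] | $\Theta(d^{a})$ |
| Length, $n=1$ | $O(d^2)$ [6] | $\Theta(d^{1+a})$ |
| Chebyshev, $n\ge2$ | $O(d^n)$ [9] | between $d^{a_n-o(1)}$ and $O(d^{n-1+a})$ |

**Theorem 1.1 (Main theorem).** *Fix $n\ge1$ and $0<\rho<1/2$. There are $c,K>0$, depending only on $n$ and $\rho$, such that the following hold whenever $m\ge Kd$.*

1. *Every sample satisfying (1.1) has*
$$\Lambda\le K\,d^{\,\ell+n-1+a+K\sqrt{d/m}}.$$
2. *If $n=1$, every sample satisfying (1.2) has*
$$\Lambda\ge c\,d^{\,\ell+a-Kd/m}.$$
3. *Let $\ell=0$ and $\eta>0$. If $d$ and $m/d$ exceed a constant depending on $n,\rho,\eta$, every sample satisfying (1.2) has*
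$$\Lambda\ge d^{\,a_n-\eta}.$$

*Both lower bounds are attained by labels whose LAD fit is unique.*

For example, $\rho=1/3$ gives $a=1/3$ and $a_2=1$. The inequality $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ gives
$$a_n\ge n-\frac2\pi\sqrt{2n\log(1/\kappa)}.\tag{1.3}$$
Section 6 transfers the theorem to random samples and to unweighted LAD.

**Proof overview.** Shift the sign changes of a square wave just above degree $d$ by phases of size at most $\vartheta$. Its correlation with any polynomial of degree $d$ and unit $L^1$ norm is then at most $\sin\vartheta$. Outliers can cancel a correlation of up to $\kappa$. Meanwhile, an analytic envelope whose argument stays in $[-\vartheta,\vartheta]$ can grow like $|1-z|^{-2\vartheta/\pi}$. Taking $\sin\vartheta=\kappa$ gives the exponent $a$.

For the upper bound, we test LAD optimality against a polynomial built from the error, its derivative, and an analytic weight in the complementary sector. For the multivariate lower bound, we arrange that the correlations in the $n$ coordinates multiply, so the constraint becomes $\sin^n\vartheta<\kappa$.

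## 2 Partition and dual reduction

This section restates LAD optimality as a correlation bound on the torus $\mathbb T^n$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $n$ and $\rho$ unless stated otherwise. Integrals with no stated measure, norms, and convolutions use normalized Haar measure.

Set $N=d+\ell$ and $h=N/m$, and assume $h\le1$. Let $\mathcal T_N$ be the real trigonometric polynomials of degree at most $N$ in each coordinate. The *lift* of $r\in\mathcal P_{d,n}$ is
$$r^\circ(\theta)=r(\cos\theta_1,\dots,\cos\theta_n)(\sin\theta_1)^\ell\in\mathcal T_N.$$
For $\ell=0$, the lifts are exactly the elements of $\mathcal T_N$ that are even in every coordinate. For $\ell=1$, they are exactly the odd elements.

Divide $\mathbb T^n$ into $(2m)^n$ closed cells of side $\pi/m$. A *balanced measure* is a finite weighted list of points, each assigned to a cell containing it, with total weight $(2m)^{-n}$ in every cell. Repeated points count as distinct entries.

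Call $W\ge0$ *regular* if $W(\theta')\lesssim W(\theta)$ whenever $|\theta-\theta'|\lesssim1/N$. Sums, products, and translates of regular functions are regular. Define
$$k_N(t)=\frac{N}{1+N^2t^2}\quad(|t|\le\pi),\qquad q^*=|q|*k_N^{\otimes n}.$$
The next lemma is a weighted form of the norming argument in [9, Section 3].

**Lemma 2.1 (Local majorants).** *Let $q\in\mathcal T_N$, let $\mu$ be balanced, and let $W$ be regular.*

1. *The function $q^*$ is regular, $\|q^*\|_1\lesssim\|q\|_1$, and*
$$|q|+N^{-1}|\nabla q|+N^{-2}|\nabla^2q|\lesssim q^*.$$
2. *We have $\int W\,d\mu\lesssim\int W$. If $F$ is Lipschitz and $|\nabla F|\le NW$ almost everywhere, then $|\int F\,d\mu-\int F|\lesssim h\int W$.*
3. *If the cells meeting a set $E$ occupy at most a fraction $\alpha$ of every cube of side $2\pi/N$, then $\int_EW\,d\mu+\int_EW\lesssim\alpha\int W$.*

*Proof.* Fix a smooth compactly supported $\varphi$ equal to $1$ on $[-1,1]$, and put $V(t)=\sum_j\varphi(j/N)e^{ijt}$. Poisson summation gives $|V^{(j)}|\lesssim N^jk_N$ for $j\le2$. Since $q=q*V^{\otimes n}$, and $k_N$ is regular with bounded integral, part 1 follows.

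On each cell, $W$ is comparable to its mean and $F$ oscillates by $O(h)$ times that mean. Summing over cells proves part 2. For part 3, use the same comparison on the cells meeting $E$, and then on a tiling by cubes of side $2\pi/N$. □

When $\ell=1$, we will also use
$$|r(\cos\theta)|\lesssim N\,(r^\circ)^*(\theta).\tag{2.1}$$
This is immediate if $|\sin\theta|\ge1/N$. Otherwise it follows from the mean value theorem, because $r^\circ$ vanishes at $0$ and $\pi$.

**Lemma 2.2 (Dual reduction).** *There is a constant $K_0$ with the following properties.*

1. *Assume (1.1). Let $\widehat p$ be an LAD fit for admissible labels, and put $q=((\widehat p-p)/\sigma)^\circ$. There are a balanced measure $\mu$ and a function $s$ on its points such that*
$$|s|\le1,\qquad sq\ge|q|-2,\qquad \int sr\,d\mu\le(\kappa+K_0h)\|r\|_1\quad(r\in\mathcal T_N).\tag{2.2}$$
2. *Assume (1.2). Let $Q\in\mathcal P_{d,n}$, and let $f,u$ be functions on the cube with $|f|\le\sigma$, $|u|\le1$, and $u\cdot(Q-f)=|Q-f|$. Put $\widetilde u(\theta)=u(\cos\theta_1,\dots,\cos\theta_n)(\operatorname{sgn}\sin\theta_1)^\ell$. Suppose that for every balanced $\mu$,*
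$$\Big|\int\widetilde u\,r\,d\mu\Big|\le(\kappa-K_0h)\|r\|_1\qquad(r\in\mathcal T_N).\tag{2.3}$$
*Label the inliers by $p+f$ and the outliers by $p+Q$. Then $p+Q$ is the unique LAD fit, so $\Lambda\ge\|Q\|_\infty/\sigma$.*

*Proof.* We first transfer weighted sums to the torus. Suppose weights $\lambda'_i$ have mass $P(C)$ in each cell $C$. For $i\in S_C$, put weight $(2m)^{-n}\lambda_i'/P(C)$ at each of the $2^n$ reflections of $\arccos X_i$. This defines a balanced $\mu$. Extend any numbers $|s_i|\le1$ to its points, evenly if $\ell=0$ and oddly if $\ell=1$. For $r\in\mathcal P_{d,n}$,
$$(2/\pi)^\ell\sum_i\lambda_i's_ir(X_i)=\int sr^\circ\,d\mu+O(h)\|r^\circ\|_1.\tag{2.4}$$
For $\ell=0$ there is no error term. For $\ell=1$, use (2.1) and $P(C)=\frac\pi{2m}(\sin(\arccos X_i)+O(1/m))$. Taking $s_i=\operatorname{sgn}r(X_i)$ and applying Lemma 2.1 gives
$$(2/\pi)^\ell\sum_i\lambda_i'|r(X_i)|=(1+O(h))\|r^\circ\|_1.\tag{2.5}$$

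Under (1.1), write $\lambda=(1-\rho)\lambda'+\lambda''$ with both parts nonnegative, where $\lambda'$ is supported on inliers and has cell masses $P(C)$. The cell masses of $\lambda''$ are at most $\rho P(C)$. Optimality supplies subgradients $s_i\in\partial|\cdot|(\widehat p(X_i)-Y_i)$ with $\sum_i\lambda_is_ir(X_i)=0$ for all $r\in\mathcal P_{d,n}$. Hence
$$(1-\rho)\sum_i\lambda_i's_ir(X_i)\le\sum_i\lambda_i''|r(X_i)|.$$
Increase $\lambda''/\rho$ until its cell masses equal $P(C)$, and apply (2.4) and (2.5). This proves the last inequality of (2.2) for lifts. For general $r\in\mathcal T_N$, symmetrization produces a lift with the same integral against $s\,d\mu$ and no larger norm. At an inlier, $s_i(\widehat p-p)(X_i)\ge|(\widehat p-p)(X_i)|-2\sigma$, which gives $sq\ge|q|-2$.

Under (1.2), choose the decomposition so that $\lambda''$ is supported on outliers. Its cell masses are then at least $\rho P(C)$. For the stated labels, convexity gives
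$$\mathcal L(p+Q+r)-\mathcal L(p+Q)\ge(1-\rho)\sum_i\lambda_i'u(X_i)r(X_i)+\sum_i\lambda_i''|r(X_i)|.$$
Decrease $\lambda''/\rho$ until its cell masses equal $P(C)$. By (2.3)–(2.5), the right side is positive for every $r\ne0$ if $K_0$ is large enough. □

## 3 Analytic test polynomials and the upper bound

We now bound every polynomial that satisfies (2.2). We construct a weight, turn it into a test polynomial, and estimate the two sides of the correlation inequality separately.

Set $\gamma=a/2$, and let $\beta\in[(1-a)/2,1-a]$, so that $\beta+\gamma\le1-\gamma$. Let $L\ge1$ be large, assume $N\ge L$, and put $\Delta=L/N$. Until $\beta$ and $L$ are chosen, all implied constants are independent of them. As functions of $\theta_1$, define
$$\zeta=1+\Delta-e^{i\theta_1}=Re^{-i\psi},\qquad \Gamma=R^\gamma+(\Delta/R)^\gamma,\qquad \Omega=R^{-\beta}(NR)^{-\gamma},$$
where $R=|\zeta|$ and $|\psi|<\pi/2$. Using principal powers, set
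$$w=\zeta^{-\beta}\exp\Big(\frac\beta3\big(\zeta^\gamma-(\Delta/\zeta)^\gamma\big)\Big)=|w|e^{i\phi}=A+iB.$$
This function extends analytically to the unit disc. The exponential factor moves its argument slightly toward zero, and the resulting margin will absorb the errors that depend on $L$.

**Lemma 3.1 (Sector weight).** *We have*
$$|w|\asymp R^{-\beta},\quad |w'|\lesssim R^{-\beta-1},\quad|\phi|\le\frac{\pi\beta}2,\quad \cos\phi-\cos\frac{\pi\beta}2\gtrsim\Gamma.\tag{3.1}$$
*Moreover, for real $t$, $q\in\mathcal T_N$, and $|b|\le\beta+\gamma$,*
$$|w(\theta_1+t)-w(\theta_1)|\lesssim\Omega(\theta_1)(1+N|t|)^{\beta+\gamma},\tag{3.2}$$
$$\int R^{-b}q^*\lesssim\int R^{-b}|q|.\tag{3.3}$$

*Proof.* Since $\Delta\le R\le3$ and $|R'|\le1$,
$$(1+N|t|)^{-1}\le\frac{R(\theta_1+t)}{R(\theta_1)}\le1+N|t|.\tag{3.4}$$
The expression inside the exponential in $w$ is bounded and has derivative $O(1/R)$. This gives the first two estimates in (3.1). Next,
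$$\phi=\beta\big(\psi-\tfrac13\Gamma\sin\gamma\psi\big).$$
For fixed $\Gamma\le3$, this is odd and increasing in $\psi$. Thus $|\phi|\le\frac{\pi\beta}2-\frac\beta3\Gamma\sin\frac{\pi\gamma}2$. The rest of (3.1) follows because $\beta$ is bounded below.

For $|t|\le R/2$, the increment in (3.2) is $O(R^{-\beta}|t|/R)$. For $|t|>R/2$, it is $O(R^{-\beta}(1+N|t|)^\beta)$ by (3.4). In both cases it is $O(R^{-\beta}(1+N|t|)^\beta(|t|/R)^\gamma)$, which proves (3.2). Finally, (3.3) follows from (3.4), Fubini's theorem, and
$$\int_{-\pi}^{\pi}k_N(t)(1+N|t|)^{\beta+\gamma}\,dt\lesssim1.\tag{3.5}$$
□

For $q\in\mathcal T_N$, put
$$r_0=Aq-B\,\partial_1q/N.$$
Write $\mathbf e_1$ for the first coordinate vector.

**Lemma 3.2 (Test polynomial).** *For large $L$, there is $r\in\mathcal T_N$ such that, for every balanced $\mu$,*
$$\int|r-r_0|\,d\mu\lesssim\int\Omega q^*,\qquad\|r\|_1\le\int|w||q|+O\Big(\int\Omega q^*\Big).$$

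*Proof.* We first correct the degree and then bound the norm by interpolation.

Let $F_{2N}$ be the Fejér kernel with Fourier coefficients $(1-|j|/2N)_+$, and put $\mathcal K(t)=2e^{-iNt}F_{2N}(t)$. Then $|\mathcal K|\lesssim k_N$ and $\widehat{\mathcal K}(j)=(1-j/N)_+$ for $j\ge-N$. Convolving in the first coordinate, define
$$r=\operatorname{Re}\big(\mathcal K*(wq)\big).$$
All frequencies of $wq$ in that coordinate are at least $-N$, so $r\in\mathcal T_N$. Also $\mathcal K*q=q+i\partial_1q/N$, so $r_0=\operatorname{Re}(w\,(\mathcal K*q))$. By (3.2),
$$|r-r_0|(\theta)\lesssim\int_{-\pi}^\pi k_N(t)(1+N|t|)^{\beta+\gamma}(\Omega q^*)(\theta-t\mathbf e_1)\,dt.$$
Translates of $\Omega q^*$ are regular. By (3.5), the integral of $|r-r_0|$ against either $\mu$ or Haar measure is therefore $O(\int\Omega q^*)$.

It remains to bound $\|r_0\|_1$. Put $c_j(\phi)=\sin^2\phi/(\phi+j\pi)^2$, extended continuously at $\phi=0$. Computing Fourier coefficients on $[-1,1]$ gives
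$$e^{i\xi\phi}(\cos\phi-i\xi\sin\phi)=\sum_{j\in\mathbb Z}(-1)^jc_j(\phi)e^{-i\pi j\xi}\qquad(|\xi|\le1).$$
At $\xi=1$, this says $\sum_jc_j=1$. Applying it to each frequency of $q$ yields the classical interpolation formula [2, Chapter 11]
$$r_0(\theta)=|w|\sum_j(-1)^jc_j(\phi)\,q\Big(\theta-\frac{\phi+j\pi}N\mathbf e_1\Big).\tag{3.6}$$
Here $|\phi'|/N\lesssim1/(NR)\le1/L$. For large $L$, the map $t\mapsto t-(\phi(t)+j\pi)/N$ is thus a diffeomorphism of $\mathbb T$. Let $t_j$ be the preimage of $\theta_1$, so $|t_j-\theta_1|\lesssim(1+|j|)/N$. Changing variables in (3.6) gives
$$\|r_0\|_1\le\int|q(\theta)|\sum_j\frac{|w(t_j)|\,c_j(\phi(t_j))}{1-\phi'(t_j)/N}.$$
On the right half-plane, $z\mapsto|z|c_j(\arg z)$ is $O((1+|j|)^{-2})$-Lipschitz. By (3.2) and (3.4), the $j$th summand equals
$$|w(\theta_1)|\,c_j(\phi(\theta_1))+O\big((1+|j|)^{-2+\beta+\gamma}\,\Omega(\theta_1)\big).$$
The denominator is covered by this error because $|w|/(NR)\lesssim\Omega$. Summing over $j$ finishes the proof. □

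The derivative term in $r_0$ should be nearly orthogonal to $s$, since $\operatorname{sgn}(q)\,\partial_1q=\partial_1|q|$. We prove this with a finite difference, which tolerates both the noise and the discrete measure.

**Lemma 3.3 (Pairing with the residual signs).** *Suppose $\mu$ is balanced, $|s|\le1$, and $sq\ge|q|-2$. Put $v=\sqrt h+L^{-\gamma}R^\gamma$. For large $L$,*
$$\int sr_0\,d\mu\ge\int A|q|-O\Big(L^\gamma+\int(vR^{-\beta}+\Omega)q^*\Big).$$

*Proof.* Since $A\ge0$ and $\int R^{-\beta}\lesssim1$, Lemma 2.1 gives
$$\int sAq\,d\mu\ge\int A|q|-O\Big(1+h\int R^{-\beta}q^*\Big).$$
This error is acceptable because $h\le v$.

For the derivative term, set $\omega=R^{-\beta}/v$ and $\tau=B/(N\omega)$. Then $v\le3$, and
$$|\omega'|\lesssim\frac\omega R,\qquad|\tau|\lesssim\frac vN,\qquad|\tau'|\lesssim\frac v{NR},\qquad\int\omega\le L^\gamma\int R^{-\beta-\gamma}\lesssim L^\gamma.$$
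Taylor's formula and the assumptions on $s$ give
$$-\frac{sB\,\partial_1q}N=\omega s\big(q(\theta)-q(\theta+\tau\mathbf e_1)\big)+O(\omega v^2q^*)\ge D-2\omega-O(vR^{-\beta}q^*),$$
where $D=\omega\,(|q(\theta)|-|q(\theta+\tau\mathbf e_1)|)$. The functions $\omega$ and $vR^{-\beta}q^*$ are regular, so their $\mu$-integrals are within the stated error.

Since $|\nabla D|\lesssim N\omega q^*$ and $h\le v^2$,
$$\Big|\int D\,d\mu-\int D\Big|\lesssim\int vR^{-\beta}q^*.$$
For large $L$, the map $t\mapsto t+\tau(t)$ is a diffeomorphism. If $t$ denotes the preimage of $\theta_1$, then
$$\int D=\int|q(\theta)|\Big(\omega(\theta_1)-\frac{\omega(t)}{1+\tau'(t)}\Big).$$
The factor in parentheses is $O(\omega v/(NR))=O(\Omega)$. □

**Proposition 3.4 (Uniform bound).** *If $h$ is sufficiently small and $q\in\mathcal T_N$ satisfies (2.2), then*
$$\|q\|_\infty\lesssim N^{\,n-1+a+O(\sqrt h)}.$$

*Proof.* Translating the partition does not affect Lemma 2.1, so assume $|q|$ is largest at $0$. Insert the polynomial of Lemma 3.2 into (2.2) and apply Lemma 3.3. This gives
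$$\int(A-\kappa|w|)|q|\lesssim L^\gamma+\int(vR^{-\beta}+\Omega)q^*.$$
By definition, $vR^{-\beta}+\Omega=R^{-\beta}(\sqrt h+L^{-\gamma}\Gamma)$. Also $\cos(\pi\beta/2)\ge\kappa$, because $\beta\le1-a$. Hence (3.1) and (3.3) give a constant $K_1$, independent of $\beta$ and $L$, with
$$\int R^{-\beta}\Big(\cos\frac{\pi\beta}2-\kappa+\Gamma\Big)|q|\le K_1L^\gamma+K_1\int R^{-\beta}\big(\sqrt h+L^{-\gamma}\Gamma\big)|q|.$$
Fix $L$ large enough that also $K_1L^{-\gamma}\le1/2$, and define $\beta$ by
$$\cos\frac{\pi\beta}2=\kappa+K_1\sqrt h.$$
For small $h$, this $\beta$ is in the permitted interval and $1-\beta=a+O(\sqrt h)$. Absorbing the last integral leaves $\int R^{-\beta}\Gamma|q|\lesssim1$.

Since $NR\le L+N|\theta_1|$, we have $k_N(\theta_1)\lesssim N(NR)^{-\beta-\gamma}\le N^{1-\beta}R^{-\beta}\Gamma$. Therefore
$$|q(0)|\lesssim q^*(0)\le N^{n-1}\int k_N(\theta_1)|q|\lesssim N^{n-\beta}.\tag{3.7}$$

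If $N<L$, take $r=q$ in (2.2). For small $h$, Lemma 2.1 gives $\|q\|_1\lesssim1$, so $\|q\|_\infty\lesssim L^n\lesssim1$. □

Lemma 2.2 and Proposition 3.4 prove part 1 of Theorem 1.1. When $\ell=1$, undoing the lift by (2.1) costs the additional factor $N$.

## 4 The matching univariate lower bound

In this section $n=1$. The inlier noise will be a single Chebyshev polynomial. Verifying (2.3) requires a concentration inequality with its exact constant.

**Lemma 4.1 (Concentration on equally spaced arcs).** *Let $J\ge1$ be an integer, $t_0\in\mathbb R$, and $0\le\vartheta\le\pi/2$. Put*
$$E=\{\theta\in\mathbb T:|\cos(J\theta-t_0)|\le\sin\vartheta\}.$$
*Then $\int_E|r|\le\sin\vartheta\,\|r\|_1$ for every $r\in\mathcal T_J$.*

*Proof.* We show that the periodization of $|r|$ is a positive combination of translates of $|\sin|$. Put $g(t)=r(t/J)$ and $\Pi(t)=\sum_{j=0}^{2J-1}|g(t+j\pi)|$, which is $\pi$-periodic.

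On $[-1,1]$, we have $\xi^2=\sum_jb_je^{i\pi j\xi}$, with $b_0=1/3$ and $b_j=2(-1)^j/(\pi j)^2$ for $j\ne0$. Thus $\sum_j|b_j|=1$ and $-g''(t)=\sum_jb_jg(t+j\pi)$. It follows that
$$\sum_{j=0}^{2J-1}|g''(t+j\pi)|\le\Pi(t).$$
The derivative of $|g|$ jumps only upward, so $|g|''\ge-|g''|$ as distributions. Hence $\mathfrak m=\Pi''+\Pi$ is a nonnegative measure on $\mathbb R/\pi\mathbb Z$. On that circle, $|\sin|''+|\sin|$ is twice the unit mass at $0$. Consequently
$$\Pi(t)=\frac12\int|\sin(t-t')|\,d\mathfrak m(t').$$
Each translate of $|\sin|$ has Lebesgue integral $2$ over a period and at most $2\sin\vartheta$ over an interval of length $2\vartheta$. The set $E$ corresponds to one such interval modulo $\pi$. □

**Proposition 4.2 (Extremal labels).** *Assume (1.2) and let $h$ be sufficiently small. Then $\Lambda\gtrsim d^{\,\ell+a-O(h)}$.*

*Proof.* We construct a polynomial with a large endpoint value whose sign is close to a square wave. Define $b\in(0,1)$ and $\vartheta=\pi b/2$ by $\sin\vartheta=\kappa-K_2h$, where $K_2$ is chosen below. For small $h$, we have $b=a-O(h)\ge a/2$. Put
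$$G(z)=\sum_{j=0}^dg_jz^j,\qquad g_j=\Big(1-\frac j{d+1}\Big)\binom{j+b-1}{j}.$$
This is a Fejér mean of $(1-z)^{-b}$. The boundary values of that function are integrable and lie in the convex set $\{z\ne0:|\arg z|\le\vartheta\}$. Positivity of the Fejér kernel puts $G(e^{i\theta})$ in the same set.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Take $\sigma=1$, $f=-T_{d+1}$, and
$$Q=f+\begin{cases}\sum_{j=0}^dg_jT_{d+1-j},&\ell=0,\\[2pt] \frac12\sum_{j=0}^dg_jU_{d+1-j},&\ell=1.\end{cases}$$
Since $g_0=1$, the leading terms cancel and $Q\in\mathcal P_{d,1}$. The estimate $\binom{j+b-1}j\gtrsim j^{b-1}$ for $j\ge1$, together with $T_j(1)=1$ and $U_j(1)=j+1$, gives
$$Q(1)\gtrsim d^{\,\ell+b}.$$

Let $u=\operatorname{sgn}(Q-f)$, $J=N+1$, and $t_0=\ell\pi/2$. The trigonometric formulas for $T_j$ and $U_j$ give
$$\widetilde u(\theta)=\operatorname{sgn}\cos\big(J\theta-t_0-\arg G(e^{i\theta})\big).$$
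Take $E$ from Lemma 4.1, and put $H=\mathbf 1_{\mathbb T\setminus E}\operatorname{sgn}\cos(J\theta-t_0)$. Outside $E$, the phase shift is too small to change the sign. Thus $|\widetilde u-H|\le\mathbf 1_E$. Moreover, $H(\theta+\pi/J)=-H(\theta)$, so the frequencies of $H$ are odd multiples of $J$. In particular, $\int Hr=0$ for $r\in\mathcal T_N$.

On cells that miss $\partial E$, both $H$ and $\mathbf 1_E$ are constant, and the cellwise comparison in Lemma 2.1 applies. The other cells and their neighbours occupy a fraction $O(h)$ of each interval of length $2\pi/N$. Hence, for every balanced $\mu$,
$$\Big|\int\widetilde u\,r\,d\mu\Big|\le\Big|\int Hr\Big|+\int_E|r|+O(h)\|r\|_1\le(\sin\vartheta+O(h))\|r\|_1.$$
The implied constant does not depend on $b$. A large enough $K_2$ therefore gives (2.3), and Lemma 2.2 completes the proof. □

This proves part 2 of Theorem 1.1.

## 5 The multivariate lower bound

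Now let $\ell=0$, so $N=d$. Tensoring the preceding example would require large inlier errors near the faces of the cube. We instead use an envelope that is large only near one corner, and whose growth is shared among the coordinates in slowly varying proportions. Write
$$\|F\|_*=\sup\Big\{\Big|\int Fr\Big|:r\in\mathcal T_d,\ \|r\|_1\le1\Big\}\le\|F\|_\infty.$$
The first two lemmas identify functions that are small in this seminorm.

**Lemma 5.1 (Higher harmonics).** *Let $\mathcal Z$ be a compact subset of a Euclidean space, and let $F$ be continuous on $\mathcal Z\times\mathbb T^n$. Suppose the Fourier coefficients of each $F(z,\cdot)$ vanish on $\{-1,0,1\}^n$. If $z_d:\mathbb T^n\to\mathcal Z$ has Lipschitz constant $o(d)$, then $\|F(z_d(\theta),d\theta)\|_*\to0$ as $d\to\infty$.*

*Proof.* Fejér means in the second argument approximate $F$ uniformly. It therefore suffices to treat $\varphi(z_d(\theta))e^{id\,j\cdot\theta}$, where $\varphi$ is continuous and some $|j_k|\ge2$.

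For each fixed $T$, the oscillation of $\varphi\circ z_d$ on balls of radius $T/d$ tends uniformly to zero. This bounded function thus differs by $o(1)$ from its Fejér mean of degree $d-1$. The product of that mean with $e^{id\,j\cdot\theta}$ is orthogonal to $\mathcal T_d$. □

**Lemma 5.2 (Slow modulation of the top frequency).** *Let $\varphi$ be a real, even, Lipschitz function on $\mathbb T$ with $\varphi(\pi)=0$ and $|\varphi'(t)|\le\epsilon/t$ almost everywhere on $(0,\pi)$. Then, in one variable, $\|\varphi(t)\cos dt\|_*\lesssim\epsilon$.*

*Proof.* For $x,t\in(0,\pi]$, we have $|\varphi(x)-\varphi(t)|\le\epsilon|\log(x/t)|$. Taking $t=\pi$ gives $|\widehat\varphi(0)|\lesssim\epsilon$. For $0<t<\pi$, the conjugate function $\mathcal H\varphi$ satisfies
$$|\mathcal H\varphi(t)|\le\frac1\pi\int_0^\pi\frac{|\varphi(x)-\varphi(t)|\sin t}{|\cos x-\cos t|}\,dx\lesssim\epsilon\int_0^\infty\frac{t\,|\log(x/t)|}{|x^2-t^2|}\,dx\lesssim\epsilon.$$
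The function $\varphi-\widehat\varphi(0)+i\mathcal H\varphi$ has only positive frequencies. Multiply it by $e^{idt}$ and take the real part. The result is orthogonal to $\mathcal T_d$ and differs uniformly from $\varphi\cos dt$ by $O(\epsilon)$. □

Fix $0<b<a_n/n$, so that $\sin^n(\pi b/2)<\kappa$. Fix a small $\epsilon>0$, and now put $\Delta=(\log d)^2/d$. Define
$$1+\Delta-e^{i\theta_k}=R_ke^{-i\psi_k},\qquad y_k=R_k^\epsilon,\qquad\bar y=\frac1n\sum_ky_k,\qquad b_k=\frac{b\,y_k}{\bar y},\qquad\phi_k=b_k\psi_k,$$
where $R_k>0$ and $|\psi_k|<\pi/2$. The local exponents $b_k$ have mean $b$. Write $D_k=\cos(d\theta_k-\phi_k)$. Implied constants below are independent of $\epsilon$, and $o(1)$ refers to $d\to\infty$ with the other parameters fixed.

**Lemma 5.3 (Corner envelope).** *For large $d$, there is $Q\in\mathcal P_{d,n}$ such that, uniformly on $\mathbb T^n$,*
$$Q^\circ=\bar y^{-nb/\epsilon}\Big(\prod_kD_k+O(\epsilon)\Big).\tag{5.1}$$

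*Proof.* Consider
$$G(z)=\Big(\frac1n\sum_k(1+\Delta-z_k)^\epsilon\Big)^{-nb/\epsilon}=\sum_{j\in\mathbb Z_{\ge0}^n}g_jz^j.$$
On the polydisc of radius $1+\Delta/2$, the inner average has real part at least $(\Delta/2)^\epsilon\cos(\pi\epsilon/2)$. Thus $G$ is analytic there and is $O(\Delta^{-n})$. Its coefficients are real, and Cauchy's estimates give
$$\sum_{j\notin\{0,\dots,d\}^n}|g_j|\lesssim\Delta^{-2n}(1+\Delta/2)^{-d}=o(1).$$
Set $Q=\sum_{j\in\{0,\dots,d\}^n}g_j\prod_kT_{d-j_k}(x_k)$. Up to $o(1)$, its lift is the average of $e^{-id\sum_k\theta_k}G(e^{i\theta_1},\dots,e^{i\theta_n})$ over the $2^n$ coordinate reflections.

On the torus,
$$\frac1n\sum_ky_ke^{-i\epsilon\psi_k}=\bar y\Big(1-\frac{i\epsilon}{nb}\sum_k\phi_k+O(\epsilon^2)\Big).$$
Taking logarithms gives $G=\bar y^{-nb/\epsilon}(e^{i\sum_k\phi_k}+O(\epsilon))$. Reflection in $\theta_k$ negates $\phi_k$ and fixes $\bar y$ and the other phases. Averaging proves (5.1), since $\bar y^{-nb/\epsilon}\ge3^{-n}$. □

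Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\chi=\chi_0(\sum_ky_k)$. For $0<\alpha<1$, let $S(t)$ be $\alpha^{-1}\cos t$ clipped to $[-1,1]$. Define
$$u_0=\chi\prod_kS(d\theta_k-\phi_k).$$

**Proposition 5.4 (Multiplication of correlations).** *With an implied constant independent of $\alpha$,*
$$\|u_0\|_*\le\sin^n(\pi b/2)+O(\epsilon)+o(1).$$

*Proof.* We subtract a slowly varying real number from each phase factor. Put
$$\vartheta_k=\frac\pi2\min(b_k,1),\qquad v_k=e^{i\phi_k}-\cos\vartheta_k.$$
Then $|v_k|\le\sin\vartheta_k$. This is immediate if $b_k\ge1$. Otherwise $|\phi_k|\le\vartheta_k$, so
$$|v_k|^2=1-2\cos\phi_k\cos\vartheta_k+\cos^2\vartheta_k\le\sin^2\vartheta_k.$$
The function $x\mapsto\log\sin(\frac\pi2\min(x,1))$ is concave on $(0,\infty)$. Since the $b_k$ have mean $b$,
$$\prod_k|v_k|\le\sin^n(\pi b/2).\tag{5.2}$$

The function $S$ is even and satisfies $S(t+\pi)=-S(t)$. The part of its Fourier series of degree at most one is therefore $c_\alpha\cos t$, with $|c_\alpha|\le2$. For $v\in\mathbb C$, put $S_v(t)=|v|S(t-\arg v)$, with $S_0=0$. This is jointly continuous in $(v,t)$, and its part of degree at most one is $c_\alpha\operatorname{Re}(\bar ve^{it})$.

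The parameters $\chi,\phi_k,\vartheta_k$ are bounded and have Lipschitz constants $O(1/\Delta)=o(d)$. Put $D_k^-=D_k-\cos\vartheta_k\cos d\theta_k$. Lemma 5.1 gives
$$\Big\|u_0-\chi\prod_kS_{v_k}(d\theta_k)-c_\alpha^n\chi\Big(\prod_kD_k-\prod_kD_k^-\Big)\Big\|_*=o(1).$$
The first subtracted term is bounded pointwise by (5.2). The second telescopes to $c_\alpha^n\sum_k\varphi_k\cos d\theta_k$, where
$$\varphi_k=\chi\cos\vartheta_k\prod_{j<k}D_j^-\prod_{j>k}D_j.$$

Fix all coordinates except $\theta_k$. Then $\varphi_k$ depends on $\theta_k$ only through $\chi,b_1,\dots,b_n$, which are $O(1)$-Lipschitz functions of $\log y_k=\epsilon\log R_k$. Thus $\varphi_k$ is even in $\theta_k$ and
$$|\partial_k\varphi_k|\lesssim\epsilon/R_k\lesssim\epsilon/|\theta_k|.$$
It vanishes at $\theta_k=\pi$, where $y_k>1$. Lemma 5.2 and Fubini's theorem give $\|\varphi_k\cos d\theta_k\|_*\lesssim\epsilon$. □

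*Proof of Theorem 1.1, part 3.* Regard the even function $\chi$ as a function on the cube. Take $Q$ from Lemma 5.3, and set
$$u=\chi\operatorname{sgn}Q,\qquad f=Q\,\mathbf 1_{\{\chi<1\}}.$$
Then $u\cdot(Q-f)=|Q-f|$. Where $\chi<1$, we have $\bar y>1/(2n)$. For small $\epsilon$, (5.1) therefore gives
$$|f|\le\sigma:=2(2n)^{n/\epsilon},\qquad Q(1,\dots,1)\ge\tfrac12\Delta^{-nb}.$$

Suppose the $O(\epsilon)$ term in (5.1) is smaller than $\alpha^n$. Then $\widetilde u=u_0$ outside $E=\bigcup_k\{|D_k|\le\alpha\}$. Since $|\nabla\phi_k|=o(d)$, the cells meeting $E$ lie in $\bigcup_k\{|D_k|\le\alpha+O(h)\}$. This set occupies a fraction $O(\alpha+h)$ of each cube of side $2\pi/d$, because $\partial_k(d\theta_k-\phi_k)\asymp d$. Also $|\nabla u_0|\lesssim d/\alpha$. Lemma 2.1 and Proposition 5.4 now give, for every balanced $\mu$,
$$\Big|\int\widetilde u\,r\,d\mu\Big|\le\Big(\sin^n\frac{\pi b}2+O\big(\epsilon+\alpha+h/\alpha\big)+o(1)\Big)\|r\|_1.$$
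Choose $\alpha$ small, then $\epsilon$ small, and then require $h$ small and $d$ large. This yields (2.3). By Lemma 2.2,
$$\Lambda\ge\frac1{2\sigma}\Big(\frac d{(\log d)^2}\Big)^{nb}.$$
Since $\sigma$ does not depend on $d$, any choice of $b$ with $nb>a_n-\eta$ proves the claim. □

## 6 Random designs and ordinary median regression

The preceding results are deterministic. A random sample satisfies (1.1) and (1.2), with nearby values of $\rho$, once each cell contains enough points.

**Corollary 6.1 (Random samples).** *Let the locations be i.i.d. from $P$. Mark each as an outlier with probability $\rho\in(0,1/2)$, independently of everything else. For each $\eta>0$, there is $K'=K'(n,\rho,\eta)$ with the following property. If $0<\delta<1$,*
$$d\ge K',\qquad m\ge K'd,\qquad M\ge K'm^{n+\ell}\log(4m^n/\delta),$$
*then with probability at least $1-\delta$, both cell-weighted and unweighted LAD satisfy*
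$$d^{\,\ell+a_n-\eta}\le\Lambda\le d^{\,\ell+n-1+a+\eta}.$$

*Proof.* Every cell has $P(C)\ge m^{-n-\ell}$. For $\ell=1$, this is the inequality $\sin^2(\pi/2m)\ge m^{-2}$. Fix a small $\xi>0$ and take $K'\ge6/\xi^2$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$ every cell count and inlier count is within a factor $1\pm\xi$ of its mean.

Define $\rho_\pm$ by $1-\rho_\pm=(1-\rho)(1\mp\xi)/(1\pm\xi)$. On this event, cell weights satisfy (1.1) with $\rho_+$ and (1.2) with $\rho_-$. The constant weights $1/((1+\xi)M)$ satisfy (1.1) with $\rho_+$, and the constant weights $1/((1-\xi)M)$ satisfy (1.2) with $\rho_-$. Both constant choices define unweighted LAD.

The exponents are continuous in $\rho$. Choose $\xi$ small in terms of $\eta$, apply Theorem 1.1 with $\rho_\pm$, and enlarge $K'$ to absorb the constants. □

## 7 Significance, related work, and limitations

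We describe what the theorem says about existing algorithms, credit the tools used, and state what remains open.

The algorithms of Kane, Karmalkar, and Price [6], Arora et al. [1], and [9] use an LAD fit to make the number of refinement steps independent of the signal. Their uniform bounds for that fit are $O(d^2\sigma)$, $O(d^{2n}\sigma)$, and $O(d^n\sigma)$, respectively. Each combines an $L^1$ error bound with a Nikolskii-type inequality. For uncorrupted functions this argument goes back to Jackson; see [5, Section 6.2]. Figure 1 of [6] illustrates that LAD can be inaccurate in supremum norm without outliers. We know of no earlier bound for this estimator, upper or lower, whose degree exponent depends on the outlier rate.

Theorem 1.1 shows that the refinement stage cannot be dropped on a fine grid at any positive outlier rate, however many samples are available. In one variable it identifies exactly how much error that stage must remove. In high dimension, (1.3) shows that the exponent $n$ of [9] is correct to leading order. For example, $\rho=0.01$ gives $a<0.007$ but $a_{100}>80$.

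For least squares without outliers, amplification is governed by the Lebesgue constant of a linear projection. Maran and Szepesvári [7] study it for random designs, where the uniform law gives order $\sqrt d$. Under the same law, Corollary 6.1 gives median regression the exponent $1+a$. Nakatsukasa and Townsend [8] prove exact recovery, and stability in $L^1$, for polynomial $L^1$ approximation when the corruption has small measure.

Several ingredients have earlier sources:

- Norming by arbitrary cell representatives is due to [6] in one variable and [9] in several.
- Formula (3.6) is the classical identity behind the Szegő–Zygmund form of Bernstein's inequality [2, 10].
- The link between concentration and $L^1$ recovery is due to Logan and to Donoho and Logan [4]. Lemma 4.1 is an inequality of their large-sieve type, and we claim no priority for it.
- Analytic functions with values in a sector are standard in conjugate-function theory [10]. Fejér means of fractional powers also appear in Denisov's examples of growing orthogonal polynomials [3].

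The new steps are the test polynomial of Section 3, the extremal labels of Section 4, and the multiplication of correlations in Section 5.

We do not determine the exponent for $n\ge2$. The bounds $a_n$ and $n-1+a$ both tend to $n$ as $\rho\to1/2$, and their ratio tends to one as $n\to\infty$. They are far apart for fixed $n$ and small $\rho$. We also do not treat volume weights in several variables. Finally, the lower bounds choose both the inlier errors and the outlier labels adversarially, as the model of [1, 6, 9] permits. They make no assertion about independent centered noise.
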